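\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{\bf An Exact Cox-Polya-Gamma Algorithm with Logarithmic Relaxation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cox-Polya-Gamma algorithm fits multilevel Cox models by Gaussian updates, at the price of a negative binomial approximation, a Metropolis correction and slice variables that slow it down in large samples. We show that all three can be removed. A new identity writes the Cox survival factor exactly as a mixture of logistic kernels. It yields a two-block Gibbs sampler whose parameter update is a truncated Gaussian, and the truncation is almost never active. We determine the relaxation time of this sampler up to absolute constants for every data set with $N$ subjects and at least $\log N$ events between knots. The relaxation time is $O(\log N)$ for arbitrary responses when the design is stable under deletion of a small fraction of the events. It is polylogarithmic for arbitrary designs, of any dimension, when the parameter and data are drawn from the model and censoring is not extreme. Finally, no subjectwise truncated Gaussian augmentation can improve the rate $\log N$ by more than a factor of order $(\log\log N)^2$.
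\end{abstract}

\section{Introduction}

Probit and logistic regression can be turned exactly into Gaussian linear regression by data augmentation \citep{ac,psw}, so that samplers for Gaussian multilevel models apply to them. For the Cox model the obstacle is the survival factor $\exp(-e^{\psi})$, which decays too fast to be a Gaussian mixture. The Cox-Polya-Gamma (Cox-PG) algorithm of \citet{ren} replaces it by the negative binomial kernel $(1+e^\psi/\epsilon)^{-\epsilon}$, treats a monotone spline baseline with beta slice variables, and removes the bias by a Metropolis step in the manner of \citet{duan}. Other Gaussian schemes also approximate. They use finite normal mixtures \citep{fsw}, a composite partial likelihood \citep{tt}, or again a negative binomial kernel \citep{oos}. One slice variable per subject gives an exact sampler \citep{dww}, but every update is then confined by $N$ nearby constraints.

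Little is known about the speed of these algorithms. \citet{ren} prove uniform ergodicity of their uncorrected chain when the slopes are bounded, with a minorization constant that is exponentially small in $N\epsilon$. They also observe that mixing deteriorates as $N$ grows. For binary regression, \citet{lz} and \citet{az} give polynomial bounds that hold for all responses. These depend on the prior variance of the linear predictors and grow with $N$ under a fixed prior. The question raised by Cox-PG is thus open: can the Cox posterior be sampled by Gaussian steps both exactly and quickly?

We answer it affirmatively. If the exponent of the negative binomial kernel is made Poisson, and a few further logistic factors are added, the approximation becomes an identity on a half-line. Each subject draws a random ceiling that keeps it inside this half-line. The resulting sampler has a relaxation time that is logarithmic or polylogarithmic in $N$, with no dependence on the number of coefficients or on the vagueness of the prior. A lower bound shows that the logarithm is essentially unavoidable.

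Several ingredients come from earlier work. Our series is a Bernoulli factory in the sense of \citet{np}. Poisson counts that cancel an exponential factor appear in \citet{zd}, and the ceiling is a truncated version of the auxiliary variable of \citet{lst}. Bounds on Gibbs samplers through the Cram\'er--Rao inequality appear in \citet{kstz} and in \citet{direct}. We adapt this argument to latent variables of infinite Fisher information. We rely on the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture by \citet{bkl}. Lemma~\ref{l:poinc} is a variant of an inequality of \citet{ce}. Lemma~\ref{l:sub} uses the Gaussian observations of \citet{eldan}, and is related to the bound of \citet{bk} for even perturbations of product measures.

Section~\ref{method} constructs the sampler and Section~\ref{theory} states its rates. Section~\ref{misc} covers hierarchical priors and weights. The proofs are in the appendix.

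\section{Method: exact Cox-PG Gibbs sampler}\label{method}

We use the model of \citet{ren}, with time read on the logarithmic scale. Subject $i\le N$ has study time $t_i$, event indicator $y_i$ and covariates $x_i$, which include an intercept and any random effect indicators. Knots divide $\R$ into intervals $\mathcal T_1,\dots,\mathcal T_J$, and $z_j$ is an antiderivative of the indicator of $\mathcal T_j$. The baseline log cumulative hazard is $z(t)^\top u$, with slopes $u>0$. Put
\[
\eta=(u,\beta)\in\R^d,\qquad m_i=(z(t_i),x_i),\qquad \psi_i=m_i^\top\eta,\qquad \lambda_i=e^{\psi_i}.
\]
Let $M$ have rows $m_i^\top$, and let $M_S$ retain the rows in $S$. Let $n_j\ge1$ be the number of events in $\mathcal T_j$. Under a Gaussian prior with mean $b$ and precision $A\succ0$, truncated to $u>0$, the posterior is
\begin{equation}\label{post}
\pi(\eta)\propto \I(u>0)\prod_{j=1}^J u_j^{n_j}\prod_{i=1}^N e^{y_i\psi_i-\lambda_i}\exp\{-\tfrac12(\eta-b)^\top A(\eta-b)\}.
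\end{equation}
It is log-concave. Throughout, $N\ge55$ and $L=16\log N$. The letters $c$ and $C$, without subscripts, denote positive absolute constants when they are used in bounds. Matrix norms are operator norms, and $e_j$ is the coordinate vector of $u_j$.

\subsection{An exact negative binomial identity}

For $0\le x\le1$ we have $1-x/8=(1+x/8)^{-1}\{7/8+(1-x^2/8)/8\}$. Iterating, and noting that the remainder after $k$ steps is at most $8^{-k}$, gives
\[
1-\frac x8=\sum_{k\ge0}\frac{7}{8^{k+1}}\,p_k(x),\qquad p_k(x)=\prod_{l=0}^k\big(1+x^{2^l}/8\big)^{-1}.
\]
Let $G_k\sim\mathrm{Poisson}(7\epsilon/8^{k+1})$ be independent, and put $r_l=\sum_{k\ge l}G_k$. Only finitely many $r_l$ are nonzero. The Poisson generating function gives $\E\prod_kp_k(x)^{G_k}=e^{-\epsilon x/8}$, that is,
\begin{equation}\label{id}
e^{-\lambda}=\E\prod_{l\ge0}\Big\{1+\frac18\Big(\frac{8\lambda}{\epsilon}\Big)^{2^l}\Big\}^{-r_l}\qquad(0\le\lambda\le\epsilon/8).
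\end{equation}
The first factor is $(1+\lambda/\epsilon)^{-r_0}$ with $r_0\sim\mathrm{Poisson}(\epsilon)$. It is the Cox-PG kernel with a random exponent, and the other factors cancel its bias. Each factor is a Gaussian mixture in $\log\lambda$, by the identity of \citet{psw}:
\begin{equation}\label{pg}
(1+e^{\varphi})^{-r}=2^{-r}e^{-r\varphi/2}\,\E e^{-\omega\varphi^2/2},\qquad\omega\sim\mathrm{PG}(r,0).
\end{equation}
The law $\mathrm{PG}(r,\varphi)$ is the tilt of $\mathrm{PG}(r,0)$ by $e^{-\omega\varphi^2/2}$. Its mean is at most $r/4$, and it is a point mass at zero when $r=0$.

\subsection{Ceilings and softened beta variables}

To enforce $\lambda_i\le\epsilon/8$ we let $\epsilon$ be a latent variable for each subject. We also move the beta slice variables away from the slopes. One family of densities serves both purposes. For $a\ge0$ let
\[
\rho_a(\xi)\propto(1+\xi)^{-a}\exp\{a\xi/2-(L+2a)(\xi-1)^2/2\}\,\I(\xi>0).
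\]
The function $-\log\rho_a$ is minimized at $1$, and its second derivative lies in $[L+a,L+2a]$. Comparing Gaussian integrals gives
\begin{equation}\label{rho}
\rho_a(\xi)\le3\,\mathrm N\{\xi;1,(L+a)^{-1}\},\qquad\int_0^{1/2}\rho_a\le\tfrac32N^{-2}.
\end{equation}
In particular, $\rho_a$ is easily sampled by rejection.

\subsection{The algorithm}

Given $\eta$, make the following draws, independently over $i$, $j$, $k$ and $l$:
\begin{equation}\label{latent}
\begin{array}{ll}
c_i=\psi_i+\xi_i,\quad\xi_i\sim\rho_0,&\varphi_{il}=2^l(\psi_i-c_i)-\log8,\\[3pt]
G_{ik}\sim\mathrm{Poisson}\big\{7e^{c_i}8^{-k}\prod_{l\le k}(1+e^{\varphi_{il}})^{-1}\big\},\quad&r_{il}=\sum_{k\ge l}G_{ik},\\[3pt]
\omega_{il}\sim\mathrm{PG}(r_{il},\varphi_{il}),&\Omega_i=\sum_l4^l\omega_{il},\\[3pt]
v_j=u_j/(1+\zeta_j),\quad\zeta_j\sim\rho_{n_j+1},&k_j=L+2(n_j+1).
\end{array}
\end{equation}
The counts need only finitely many operations. Start $\mathrm{Poisson}(8e^{c_i})$ particles at level $0$. At level $l$, discard each with probability $\mathrm{expit}(\varphi_{il})$, stop each survivor with probability $7/8$, and promote the rest. Then $G_{ik}$ is the number stopped at level $k$.

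Given the latent variables $\cZ=(c_i,G_{ik},\omega_{il},v_j)$, draw
\begin{equation}\label{gauss}
\eta\sim\mathrm N(Q^{-1}\mu,Q^{-1})\ \text{ truncated to }\ \mathcal C=\{\psi_i<c_i\text{ for all }i,\ u>v\},
\end{equation}
where
\begin{align*}
Q&=M^\top\diag(L+\Omega_i)M+\sum_jk_jv_j^{-2}e_je_j^\top+A,\\
\mu&=M^\top g+\sum_j\{(n_j+1)/2+2k_j\}v_j^{-1}e_j+Ab,\\
g_i&=y_i+L(c_i-1)+\sum_l2^l\{\omega_{il}(2^lc_i+\log8)-r_{il}/2\}.
\end{align*}

\section{Theoretical results: logarithmic relaxation time}\label{theory}

Our first result says that the sampler is exact, and that a typical iteration costs one unconstrained Gaussian regression.

\begin{theorem}\label{t:exact}
Steps \eqref{latent} and \eqref{gauss} form a two-block Gibbs sampler whose $\eta$-marginal is exactly \eqref{post}. At stationarity, a single draw from the untruncated law $\mathrm N(Q^{-1}\mu,Q^{-1})$ lies in $\mathcal C$ with probability at least $1-7/N$.
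\end{theorem}

The $\eta$-chain is reversible and positive semidefinite. Its relaxation time, the inverse of its spectral gap, is
\begin{equation}\label{trel}
\trel=\sup_f\frac{\Var_\pi f}{\E\Var\{f(\eta)\mid\cZ\}}
\end{equation}
\citep{lwk}, and bounded $f$ suffice in the supremum. Every $f\in L^2(\pi)$ satisfies a central limit theorem with asymptotic variance at most $2\trel\Var_\pi f$. The chi-square divergence from $\pi$ contracts by a factor $e^{-2n/\trel}$ in $n$ steps. Define
\[
\Sigma=\Cov_\pi(\eta),\qquad H(\eta)=\sum_i\lambda_im_im_i^\top+\sum_jn_ju_j^{-2}e_je_j^\top+A,\qquad\bar H=\E_\pi H .
\]
Thus $H=-\nabla^2\log\pi$. Put $\cV=\|M\Sigma M^\top\|$, $\kappa=\|M\bar H^{-1}M^\top\|$ and $n_*=\min_jn_j$.

\begin{theorem}\label{t:gap}
For every data set and prior,
\[
\max(1,L\cV)\le\trel\le C(1+L/n_*+L\cV).
\]
If $n_*\ge4$, then also $L\kappa\le\trel\le C(1+\kappa)^5\log^3N$.
\end{theorem}

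The first two bounds match up to an absolute constant when $n_*\ge\log N$. The last two show that the sampler is fast exactly when the posterior information is not much smaller than $M^\top M$. The next theorem proves this for stable designs and arbitrary responses, and the one after it for arbitrary designs and responses drawn from the model. We use the following conditions.

\begin{enumerate}[label=(C\arabic*)]
\item The prior mean is $b=0$. There are $\gamma\in(0,1]$ and $K\ge1$ such that $M^\top M\preceq K(M_S^\top M_S+A)$ whenever $S$ is obtained from $\{i:y_i=1\}$ by deleting at most $\gamma N$ elements.
\item Every subject has $\Pr(y_i=1\mid\eta)\ge q$, where $q\in(0,1]$, and $n_*\ge\log N$.
\end{enumerate}

\begin{theorem}\label{t:robust}
Under (C1), $\trel\le Ke^{C/\gamma}\log N$.
\end{theorem}

\begin{theorem}\label{t:any}
Fix any covariates, knots, censoring times and prior of the form above. Draw $\eta$ from the prior and the event times from the Cox model with parameter $\eta$. Then, for every $q\in(0,1]$,
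\[
\Pr\big\{\text{\rm(C2) holds and }\trel>(q^{-1}\log N)^{C}\big\}\le\frac q{\log N}+\frac CN .
\]
\end{theorem}

Theorem~\ref{t:any} assumes nothing about the dimension, rank, leverage or grouping of the design. It covers crossed random effects, $d>N$, and a growing number of knots.

Theorem~\ref{t:robust} does not assume that the Cox model is true, and (C1) allows $d$ to be proportional to $N$. For example, write $M=[F,Z]$, where $F$ has $d_0$ columns and $Z$ holds random effects of prior precision at least $\tau_0$, with $\|Z\|^2\le K_0\tau_0$. Suppose that the pairs $(f_i,y_i)$ of rows of $F$ and indicators are independent. Suppose also that, in some basis and for all unit vectors $w$,
\[
\E e^{(f_i^\top w)^2/\sigma^2}\le2,\qquad N^{-1}\textstyle\sum_i\Pr(y_i=1,|f_i^\top w|\ge1)\ge q.
\]
Let $d_0\le cq^2N$. With probability at least $1-Ce^{-cq^2N}$, the Vapnik--Chervonenkis inequality gives, for every $w$, at least $qN/2$ events with $|f_i^\top w|\ge1$, and a net argument gives $\|F\|^2\le C\sigma^2N$ \citep{versh}. Hence $F^\top F\preceq C\sigma^2q^{-1}F_S^\top F_S$ for $\gamma=q/4$. By the triangle inequality, (C1) holds with $K=C\sigma^2q^{-1}(1+K_0)$.

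For comparison, in the original Cox-PG chain $\log u_j$ decreases in one step by at most an exponential variable of rate $n_j$. By reversibility its Dirichlet form is at most $2/n_j^2$, with or without the Metropolis step. That chain therefore has relaxation time at least $n_j^2\Var(\log u_j)/2$, which is of order $N/J$ when the variance has its usual order $1/n_j$ and the knots are balanced.

Finally, we ask whether some other augmentation could remove the logarithm.

\begin{definition}\label{d:aug}
A subjectwise truncated Gaussian augmentation is a representation
\[
\exp(\psi-e^\psi)=\int\exp(g_z\psi-\omega_z\psi^2/2)\,\I(\psi\in I_z)\,\nu(dz)\qquad(\psi\in\R),
\]
where $\nu$ is $\sigma$-finite, $\omega_z\ge0$ and $I_z$ is an interval. It may depend on $N$ but not on the data. Its Gibbs sampler draws each $z_i$ independently, with density proportional to the integrand at $\psi_i$, and then draws the parameter given $(z_i)$.
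\end{definition}

\begin{theorem}\label{t:lower}
Let $T_1,\dots,T_N$ be independent uncensored exponential times, and put a flat prior on their log rate $\alpha$, so that $\psi_i=\alpha+\log T_i$. Every subjectwise truncated Gaussian augmentation satisfies
\[
\E(1/\trel)\le C(\log\log N)^2/\log N,
\]
where the expectation is over the data.
\end{theorem}

The first three lines of \eqref{latent} form such an augmentation. In this example $\cV\in[1,2]$, and the proof of the first part of Theorem~\ref{t:gap} shows that our sampler has $\trel\asymp\log N$.

\section{Other extensions of the exact algorithm}\label{misc}

\textit{Hierarchical priors.} Let $A=A(\tau)$ with $\tau$ random, as for frailty variances, smoothing parameters or shrinkage priors. Add the draw of $\tau\mid\eta$ to \eqref{latent}. Let $t_{\mathrm{ideal}}$ be the relaxation time of the ideal sampler that alternates $\tau\mid\eta$ with an exact draw from the Cox posterior given $\tau$. Suppose that (C1) holds with the same constants for all $A(\tau)$. Applying \eqref{trel} and Theorem~\ref{t:robust} conditionally on $\tau$ gives $\E\Var(f\mid\tau)\le Ke^{C/\gamma}\log N\cdot\E\Var(f\mid\tau,\cZ)$. Therefore
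\[
\trel\le Ke^{C/\gamma}\log N\cdot t_{\mathrm{ideal}} .
\]
So making every step Gaussian costs only a logarithmic factor. The example above covers the truncated gamma prior $\tau\ge\tau_0$ of \citet{ren}.

\textit{Weights and counts.} Theorem~\ref{t:exact} and the first part of Theorem~\ref{t:gap} hold, with the same proofs, when $\psi_i$ contains an offset, $y_i$ is any nonnegative number, $n_j\ge1$ is real, and $0\le J\le N$. This covers case weights, power priors and Poisson regression. When $J=0$, omit the term $L/n_*$.

\section{Discussion}

The negative binomial kernel of Cox-PG is the first factor of an exact expansion. With the remaining factors restored, one effective draw from the Cox posterior costs $O(\log N)$ Gaussian updates on stable designs, and polylogarithmically many on arbitrary designs with data from the model.

Our bounds concern the spectral gap. For a start with chi-square divergence $e^{d}$ they guarantee a burn-in of order $d\,\trel$, and we do not prove more. We do not bound $t_{\mathrm{ideal}}$, which depends on the hierarchical prior. The constants are not optimized, and the exponent in Theorem~\ref{t:any} is large. The sampler is exact for every $L>0$, so a smaller $L$ may be preferable in practice. We have not tested this numerically.

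\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Albert and Chib(1993)]{ac} Albert, J. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.} 88, 669--679.
\bibitem[arXiv:2612.42881(2027)]{direct} arXiv:2612.42881 (2027). A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains.
\bibitem[Ascolani and Zanella(2025)]{az} Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
\bibitem[Barthe and Klartag(2020)]{bk} Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. \emph{Bull. Hellenic Math. Soc.} 64, 1--31.
\bibitem[Bizeul et~al.(2026)]{bkl} Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan-Lov\'asz-Simonovits conjecture. arXiv:2610.05474.
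\bibitem[Borell(1973)]{borell} Borell, C. (1973). Complements of Lyapunov's inequality. \emph{Math. Ann.} 205, 323--331.
\bibitem[Brascamp and Lieb(1976)]{bl} Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\bibitem[Cordero-Erausquin(2017)]{ce} Cordero-Erausquin, D. (2017). Transport inequalities for log-concave measures, quantitative forms and applications. \emph{Canad. J. Math.} 69, 481--501.
\bibitem[Damien et~al.(1999)]{dww} Damien, P., Wakefield, J. and Walker, S. (1999). Gibbs sampling for Bayesian non-conjugate and hierarchical models by using auxiliary variables. \emph{J. R. Stat. Soc. B} 61, 331--344.
\bibitem[Duan et~al.(2018)]{duan} Duan, L., Johndrow, J. and Dunson, D. (2018). Scaling up data augmentation MCMC via calibration. \emph{J. Mach. Learn. Res.} 19.
\bibitem[Eldan(2013)]{eldan} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
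\bibitem[Fr\"uhwirth-Schnatter and Wagner(2006)]{fsw} Fr\"uhwirth-Schnatter, S. and Wagner, H. (2006). Auxiliary mixture sampling for parameter-driven models of time series of counts with applications to state space modelling. \emph{Biometrika} 93, 827--841.
\bibitem[Kolesnikov and Milman(2017)]{km} Kolesnikov, A. and Milman, E. (2017). Brascamp--Lieb-type inequalities on weighted Riemannian manifolds with boundary. \emph{J. Geom. Anal.} 27, 1680--1702.
\bibitem[Kumar et~al.(2026)]{kstz} Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319.
\bibitem[Lee and Zhang(2024)]{lz} Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
\bibitem[Lee et~al.(2021)]{lst} Lee, Y.~T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}.
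\bibitem[Liu et~al.(1994)]{lwk} Liu, J., Wong, W. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} 81, 27--40.
\bibitem[Nacu and Peres(2005)]{np} Nacu, \c S. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.
\bibitem[Ohigashi et~al.(2026)]{oos} Ohigashi, T., Orihara, S. and Sugasawa, S. (2026). Efficient Bayesian inference in the Cox model via rank-ordered likelihood. arXiv:2604.06034.
\bibitem[Polson et~al.(2013)]{psw} Polson, N., Scott, J. and Windle, J. (2013). Bayesian inference for logistic models using P\'olya--Gamma latent variables. \emph{J. Amer. Statist. Assoc.} 108, 1339--1349.
\bibitem[Ren et~al.(2024)]{ren} Ren, B., Morris, J.~S. and Barnett, I. (2024). The Cox-Polya-Gamma algorithm for flexible Bayesian inference of multilevel survival models. arXiv:2402.15060.
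\bibitem[Tamano and Tomo(2025)]{tt} Tamano, S. and Tomo, Y. (2025). Efficient Gibbs sampling in Cox regression models using composite partial likelihood and P\'olya-Gamma augmentation. arXiv:2506.04675.
\bibitem[Tropp(2008)]{tropp} Tropp, J. (2008). Norms of random submatrices and sparse approximation. \emph{C. R. Math. Acad. Sci. Paris} 346, 1271--1274.
\bibitem[Vershynin(2018)]{versh} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Zhang and De~Sa(2019)]{zd} Zhang, R. and De Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. arXiv:1911.09771.
\end{thebibliography}

\section*{Supplement}
\subsection*{Appendix: Proofs}

Unless stated otherwise, expectations are under $\pi$, and $\bl_i=\E\lambda_i$. Besides Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, we use four results.

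\begin{enumerate}[label=(R\arabic*)]
\item A log-concave law with identity covariance satisfies $\Var f\le C_{\rm KLS}\E|\nabla f|^2$, where $C_{\rm KLS}$ is absolute \citep[Theorem 1.1]{bkl}.
\item If a law on an open convex set has density $e^{-V}$ with $\nabla^2V\succ0$, then $\Var f\le\E\nabla f^\top(\nabla^2V)^{-1}\nabla f$ \citep{bl}.
\item If $h$ is log-concave and integrable on $(0,\infty)$, then $r\mapsto\Gamma(r)^{-1}\int_0^\infty u^{r-1}h(u)\,du$ is log-concave on $(0,\infty)$ \citep{borell}.
\item Let $O$ be a symmetric $N\times N$ matrix with zero diagonal and columns $O_j$. Let $B$ contain each index independently with probability $p$, and let $k=2\log N$. Then \citep{tropp}
\[
(\E\|O_{BB}\|^k)^{1/k}\le C\big\{k\max_{i,j}|O_{ij}|+\sqrt{pk}\max_j|O_j|+p\|O\|\big\}.
\]
\end{enumerate}
We also use two facts from linear algebra. First, $\|D\Sigma D^\top\|\le s$ if and only if $D^\top D\preceq s\Sigma^{-1}$. Second, if $G\succ0$ and $G\succeq\sum_ih_im_im_i^\top$ with $h_i>0$, then
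\begin{equation}\label{lin}
\Big(\sum_ia_im_i\Big)^\top G^{-1}\Big(\sum_ia_im_i\Big)\le\sum_ia_i^2/h_i .
\end{equation}

\begin{lemma}\label{l:poinc}
Let a law on an open convex set have density $e^{-V}$, with $V$ smooth and convex, and covariance $\Gamma$. With $C_1=1+C_{\rm KLS}$, every locally Lipschitz, square integrable $f$ satisfies
\[
\Var f\le C_1\E\nabla f^\top(\nabla^2V+\Gamma^{-1})^{-1}\nabla f .
\]
\end{lemma}

\begin{proof}
Exhaust the domain by smooth bounded convex sets, whose covariances converge to $\Gamma$. It then suffices to treat such a set, with $V$ and $f$ smooth up to the boundary. By a linear change of variables we may assume $\Gamma=I$, and we center $f$. Solve $-\Delta\phi+\nabla V^\top\nabla\phi=f$ with Neumann boundary conditions and $\E\phi=0$. The Bochner--Reilly formula on a convex domain \citep{km} gives $\E\nabla\phi^\top\nabla^2V\nabla\phi\le\E f^2$. Also $\E|\nabla\phi|^2=\E f\phi$, so (R1) gives $\E|\nabla\phi|^2\le C_{\rm KLS}\E f^2$. Now apply the Cauchy--Schwarz inequality, with weight $\nabla^2V+I$, to $\E f^2=\E\nabla f^\top\nabla\phi$.
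\end{proof}

\begin{lemma}\label{l:gamma}
(a) For $s_1,\dots,s_N\ge0$,
\begin{equation}\label{lap}
\E\exp\Big(-\sum_is_i\lambda_i\Big)\le\prod_i(1+s_i)^{-\bl_i}.
\end{equation}
This remains true, with the corresponding means, if $\pi$ is reweighted by a bounded log-concave function. Moreover $\Var\psi_i\le C(1+\bl_i^{-2})$, and $\E\lambda_i^{-1}\le1/(\bl_i-1)$ if $\bl_i>1$.

(b) There is $\bar u_j>0$ such that $\E(u_j/\bar u_j)^{\pm k}\le2^k$ for all integers $0\le k\le n_j/2$.
\end{lemma}

\begin{proof}
(a) The density has the form $h(\eta)\exp(-\sum_ie^{\psi_i})$, with $h$ log-concave and integrable. By Pr\'ekopa's theorem, $\theta\mapsto\log\int h\exp(-\sum_ie^{\psi_i+\theta_i})$ is concave. Its gradient at $0$ is $-\bl$. The tangent bound at $\theta_i=\log(1+s_i)$ is \eqref{lap}. Integrating \eqref{lap} in one variable $s_i$ bounds $\E\lambda_i^{-1}$. For $r\ge0$, Chernoff's bound with $1+s_i=e^r$ gives $\pi(\psi_i\le\log\bl_i-r)\le e^{-\bl_i(r-1)}$. Markov's inequality gives $\pi(\psi_i\ge\log\bl_i+r)\le e^{-r}$. These two tails bound the variance.

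(b) With $n=n_j$, the marginal density of $u_j$ is $u^nh(u)$ with $h$ log-concave and integrable. The tangent bound in (R3) at $r=n+1$ gives a number $\bar u_j$ such that
\[
\E(u_j/\bar u_j)^k\le\frac{\Gamma(n+1+k)}{\Gamma(n+1)(n+1)^k}\qquad(k>-n-1).
\]
For an integer $|k|\le n/2$, the right side is a product of $|k|$ factors, each at most $2$.
\end{proof}

\begin{lemma}\label{l:sub}
If $0<p\le1$ and $S\subseteq\{i:\bl_i\ge p\}$, then $\|\Cov(\psi_S)\|\le Cp^{-4}\log^2N$.
\end{lemma}

\begin{proof}
Write $s=\|\Cov(\psi_S)\|$. Call a unit vector flat if its nonzero entries have equal modulus. Fix a flat $a$ with support $S'\subseteq S$, and $t\in(0,1]$. Let $W=\psi_{S'}+t^{-1/2}Z$, with $Z$ an independent standard Gaussian vector. Write $\bl_i(W)=\E(\lambda_i\mid W)$.

Given $W$, the potential of $\eta$ has Hessian at least $\sum_{i\in S'}(t+\lambda_i)m_im_i^\top$. By (R2) and \eqref{lin}, $\Cov(\psi_{S'}\mid W)\preceq\diag\E\{(t+\lambda_i)^{-1}\mid W\}$. The negative log density $V$ of $W$ therefore satisfies
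\[
\nabla^2V=tI-t^2\Cov(\psi_{S'}\mid W)\succeq t\,\diag\E\Big(\frac{\lambda_i}{t+\lambda_i}\,\Big|\,W\Big)\succeq\frac t2\diag\big(1-2^{-\bl_i(W)}\big).
\]
The last step uses $\lambda/(1+\lambda)\ge(1-e^{-\lambda})/2$ and \eqref{lap} for the conditional law. Outside $B(W)=\{i\in S':\bl_i(W)<\bl_i/2\}$, the entries on the right are at least $tp/8$.

The set $B(W)$ is small on average. The Donsker--Varadhan inequality and \eqref{lap} give
\[
\mathrm{KL}\{\pi(\cdot\mid W)\,\|\,\pi\}\ge\sum_{i\in B(W)}\{\bl_i\log2-\bl_i(W)\}\ge p\,|B(W)|/6 .
\]
The mean of the left side is the mutual information of $\psi_{S'}$ and $W$. This is at most $(t/2)\sum_{i\in S'}\Var\psi_i\le Ct|S'|/p^2$. Hence $\E|B(W)|\le Ct|S'|/p^3$. Since $\Cov(W)\preceq(s+1/t)I$, Lemma~\ref{l:poinc} for $W$ yields
\[
\Var(a^\top\psi_{S'})\le\Var(a^\top W)\le C\{1/(tp)+(s+1/t)\,t/p^3\}.
\]

Let $a$ now be any unit vector, ordered so that $|a_1|\ge|a_2|\ge\cdots$. It is a combination of flat vectors with coefficients $\sqrt k(|a_k|-|a_{k+1}|)$. These sum to at most $\sum_k|a_k|/\sqrt k\le(1+\log N)^{1/2}$. Consequently
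\[
s\le C\log N\,\{1/(tp)+(s+1/t)\,t/p^3\}.
\]
Choose $t=p^3/(2C\log N)$ and absorb $s/2$ into the left side.
\end{proof}

\begin{lemma}\label{l:cov}
If $n_*\ge4$, then $\bar H^{-1}\preceq\Sigma\preceq C(1+\kappa)^4\log^2N\cdot\bar H^{-1}$.
\end{lemma}

\begin{proof}
The first inequality is the Cram\'er--Rao bound for translations of $\pi$. The boundary terms vanish because $n_j\ge2$.

For the second, let $p=1/\{2(1+\kappa)\}$. Split $\sum_i\bl_im_im_i^\top$ as $H_1+H_2+H_3$ according to whether $\bl_i<p$, $p\le\bl_i<2$ or $\bl_i\ge2$. Put $H_4=\sum_jn_j\E(u_j^{-2})e_je_j^\top$. Since $H_1\preceq pM^\top M\preceq\bar H/2$, we have
\[
\bar H\preceq2(H_2+H_3+H_4+A).
\]
Lemma~\ref{l:sub} gives $H_2\preceq Cp^{-4}\log^2N\cdot\Sigma^{-1}$. By (R2), \eqref{lin} and Lemma~\ref{l:gamma}(a), with sums over $\bl_i\ge2$,
\[
\Var\Big(\sum_ia_i\bl_i^{1/2}\psi_i\Big)\le\sum_ia_i^2\,\bl_i\,\E\lambda_i^{-1}\le2|a|^2 .
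\]
Thus $H_3\preceq2\Sigma^{-1}$. In the same way $H_4\preceq16\Sigma^{-1}$, because $\E u_j^2\,\E u_j^{-2}\le16$ by Lemma~\ref{l:gamma}(b). Finally $A\preceq\Sigma^{-1}$ by (R2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Fix a subject and drop its index. Given its ceiling $c$, take as reference law $G_k\sim\mathrm{Poisson}(7e^c8^{-k})$ and $\omega_l\sim\mathrm{PG}(r_l,0)$. This law does not depend on $\psi$. Apply \eqref{id} with $\epsilon=8e^c$, and then \eqref{pg}. For $\psi<c$, the variables $(G,\omega)$ in \eqref{latent} have density
\begin{equation}\label{dens}
p_\psi=e^{\lambda}\prod_l2^{-r_l}\exp(-r_l\varphi_l/2-\omega_l\varphi_l^2/2)
\end{equation}
with respect to the reference law. The factor $e^\lambda$ cancels the survival factor in \eqref{post}. The ceiling contributes $\exp\{-L(c-\psi-1)^2/2\}\I(\psi<c)$. The density of $v_j$ is
\[
\rho_{n_j+1}\Big(\frac{u_j}{v_j}-1\Big)\frac{u_j}{v_j^2}\propto u_j^{-n_j}v_j^{n_j-1}\exp\Big\{\frac{(n_j+1)u_j}{2v_j}-\frac{k_j}2\Big(\frac{u_j}{v_j}-2\Big)^2\Big\}\I(u_j>v_j),
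\]
which cancels $u_j^{n_j}$. Collecting the linear and quadratic terms in $\eta$ gives \eqref{gauss}.

Let $\Pi$ be the untruncated Gaussian law, and let $\mathcal C^-\subset\mathcal C$ be defined by $c_i-\psi_i\ge1/2$ and $u_j/v_j-1\ge1/2$ for all $i,j$. Since $J\le N$, \eqref{rho} gives $\Pr(\eta\notin\mathcal C^-)\le3/N$. At stationarity, Markov's inequality therefore gives $\Pi(\mathcal C^-)\ge\Pi(\mathcal C)/2$ with probability at least $1-6/N$. Assume this event.

Each constraint function has variance at most $1/L$ under $\Pi$. So $\mathcal C$ contains the open neighborhood of $\mathcal C^-$ of radius $s=\sqrt L/2$ in the metric $Q$. Let $\Phi$ be the normal distribution function and $a=\Phi^{-1}\{\Pi(\mathcal C)\}$. Gaussian isoperimetry gives $\Phi(a-s)\ge\Pi(\mathcal C^-)\ge\Phi(a)/2$. The ratio $\Phi(a-s)/\Phi(a)$ increases with $a$, and it is below $1/2$ at $a=s-1$. Hence $a\ge s-1$, and $1-\Pi(\mathcal C)\le\frac12e^{-(s-1)^2/2}\le1/N$.
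\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}]
We have $Q\succeq LM^\top M$. By (R2) and \eqref{lin}, $\Var(a^\top M\eta\mid\cZ)\le|a|^2/L$. Inserting this in \eqref{trel} proves the lower bound.

For the upper bound, the law $p(\cZ\mid\eta)$ of the latent variables has infinite Fisher information, because its support moves with $\eta$. We minorize it by a regular law. Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\tilde\rho_a\propto\chi^2\rho_a$, and define $\tilde p(\cZ\mid\eta)$ by using $\tilde\rho_a$ in place of $\rho_a$ in \eqref{latent}. By \eqref{rho}, the product of the normalizing constants is at least $1-3/N$, so $\tilde p\le2p$. Also $\tilde p^{1/2}$ is continuously differentiable in $\eta$. From \eqref{rho} and $|(\log\rho_a)'(\xi)|\le(L+2a)|\xi-1|$ we obtain
\begin{equation}\label{tilde}
\int(1+\xi)^2\{(\tilde\rho_a^{1/2})'\}^2\,d\xi\le C(L+a),\qquad\int e^\xi\tilde\rho_0\,d\xi\le C .
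\end{equation}

Next we bound the information in \eqref{dens}, given the ceiling. For small $h$,
\[
(p_{\psi+h}\,p_{\psi-h})^{1/2}=p_\psi\exp\{\lambda(\cosh h-1)-\Omega h^2/2\}\ge p_\psi(1-\Omega h^2/2).
\]
Thus $\int(p_{\psi+h}^{1/2}-p_{\psi-h}^{1/2})^2\le h^2\int\Omega p_\psi$. Under $p_\psi$ the mean of $r_l$ is at most $8^{1-l}e^c$. By Fatou's lemma,
\[
4\int(\partial_\psi p_\psi^{1/2})^2\le\int\Omega p_\psi\le\sum_l4^l\,\frac{8^{1-l}e^c}4=4e^c=4\lambda e^\xi .
\]
With \eqref{tilde}, this shows that under $\tilde p$ subject $i$ carries information at most $C(L+\lambda_i)$ about $\psi_i$. Likewise, \eqref{tilde} shows that $v_j$ carries information at most $C(L+n_j)/u_j^2$ about $u_j$. These blocks are independent. Since $M^\top M\preceq\cV\Sigma^{-1}$, the Fisher information of $\tilde p$ satisfies, for almost every $\eta$,
\begin{equation}\label{fisher}
\mathcal I(\eta)\preceq R\{H(\eta)+\Sigma^{-1}\},\qquad R=C(1+L/n_*+L\cV).
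\end{equation}

Let $f$ be bounded and $\phi(\cZ)=\E(f\mid\cZ)$. Let $F(\eta)$ and $D(\eta)$ be the mean and variance of $\phi$ under $\tilde p(\cdot\mid\eta)$. Then
\begin{equation}\label{minor}
\E\{(f-F)^2+D\}=\E\int(f-\phi)^2\tilde p\le2\,\E\Var(f\mid\cZ).
\end{equation}
The information is locally bounded. By Fubini's theorem, $F$ is therefore locally Lipschitz, with $\nabla F=\int(\phi-F)\nabla\tilde p$ almost everywhere. The Cauchy--Schwarz inequality gives $(w^\top\nabla F)^2\le D\,w^\top\mathcal Iw$ for all $w$. By \eqref{fisher} and Lemma~\ref{l:poinc}, $\Var F\le C_1R\,\E D$. Together with \eqref{minor},
\[
\Var f\le2\E(f-F)^2+2\Var F\le4C_1R\,\E\Var(f\mid\cZ).
\]
This proves the upper bound. The statement about $\kappa$ follows, because Lemma~\ref{l:cov} gives $\kappa\le\cV\le C(1+\kappa)^5\log^2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:robust}]
The parameter space is a cone, so integration by parts gives $\E(\eta^\top\nabla\log\pi)=-d$. With $b=0$ this reads
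\[
\sum_i\E\psi_i(\lambda_i-y_i)=d+\sum_jn_j-\E\eta^\top A\eta .
\]
The subspace on which $M\eta=0$ and $u=0$ has dimension at least $d-N-J$. The $A$-orthogonal projection of $\eta$ onto it keeps its Gaussian prior law. Hence $\E\eta^\top A\eta\ge d-N-J$, and the right side is at most $3N$. A censored subject contributes $\E\psi_ie^{\psi_i}\ge-1$. Therefore
\[
\sum_{i:y_i=1}\E\psi_i(e^{\psi_i}-1)\le4N,
\]
and every term is nonnegative. Let $S$ consist of the events whose term is at most $4/\gamma$. At most $\gamma N$ events are deleted. For $r\ge1$ and $\psi\le-r$ we have $\psi(e^\psi-1)\ge r/2$. With $r=16C_1/\gamma$, it follows that $\pi(\psi_i\le-r)\le1/(2C_1)$ for every $i\in S$.

Let $s=\|\Cov(\psi_S)\|$, and suppose $s>0$. Then $H+\Sigma^{-1}\succeq\sum_{i\in S}(\lambda_i+1/s)m_im_i^\top$. Apply Lemma~\ref{l:poinc} and \eqref{lin} to $a^\top\psi_S$, where $a$ is a top eigenvector of $\Cov(\psi_S)$. This gives
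\[
1\le C_1\max_{i\in S}\E\frac1{1+s\lambda_i}\le\frac12+\frac{C_1e^r}s,
\]
so $s\le2C_1e^r$. By (C1) and (R2), $M^\top M\preceq K(s+1)\Sigma^{-1}$. Thus $\cV\le Ke^{C/\gamma}$, and Theorem~\ref{t:gap} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:any}]
We may assume $J\le N$. Put $R_0=q^{-1}\log N$, $R=C_0R_0$ and $\delta=R^{-20}$. Here $C_0$ is a large absolute constant, and the constants $C$ below do not depend on it. By Theorem~\ref{t:gap}, it suffices to show that $\kappa\le R^{30}$ on (C2), apart from an event of probability $1/R+C/N$.

\emph{Step 1: typical samples.} Condition on an $\eta$ for which all event probabilities are at least $q$. The function $a_i(t)=z(t)^\top u+x_i^\top\beta$ is an increasing bijection of $\R$. Let $h_i\in(-\infty,\infty]$ be its value at the censoring time. Then $\psi_i=\min(\log E_i,h_i)$ with independent standard exponentials $E_i$, and $h_i\ge\log q$.

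Let $M^\circ$ be the design with each $t_i$ replaced by $a_i^{-1}(\log q)$, and set
\[
\nu_j=\E(n_j\mid\eta)+\log N,\qquad A^\circ=A+\sum_j\nu_ju_j^{-2}e_je_j^\top,\qquad P=M^\circ(M^{\circ\top}M^\circ+A^\circ)^{-1}M^{\circ\top}.
\]
These are functions of $\eta$ alone. We have $0\preceq P\preceq I$, and for every set $T$ of subjects
\begin{equation}\label{defect}
1-\|P_{TT}\|=\min_{w\ne0}\frac{|M^\circ_{T^c}w|^2+w^\top A^\circ w}{|M^\circ w|^2+w^\top A^\circ w}.
\end{equation}
We claim that the following hold with conditional probability at least $1-C/N$:
\begin{enumerate}[label=(\alph*)]
\item $|\psi_i|\le R$ and $\lambda_i\le R$ for all $i$;
\item $n_j\le C\nu_j$ and $\nu_j\le C(n_j+\log N)$ for all $j$;
\item $(M-M^\circ)^\top(M-M^\circ)\preceq R^2A^\circ$;
\item every nonempty $B'\subseteq B=\{i:\lambda_i<\delta\}$ contains a nonempty $T$ with $|T|\le R$ and $\|P_{TT}\|\ge\|P_{B'B'}\|-R\sqrt\delta$.
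\end{enumerate}

With probability at least $1-2/N$, all $E_i$ lie in $[N^{-2},2\log N]$. This gives (a), and also $|\psi_i-\log q|\le2R_0$. Chernoff's bounds give (b).

For (c), let $\Delta_{ij}$ be the length of the part of $a_i(\mathcal T_j)$ between $\log q$ and $\psi_i$. Then $(m_i-m_i^\circ)^\top w=\pm\sum_j\Delta_{ij}w_j/u_j$, and $\sum_j\Delta_{ij}\le2R_0$ on the event just described. The probability that a point $x$ lies between $\log q$ and $\psi_i$ is at most $e^x$ if $x<\log q$. It equals $\exp(-e^x)\I(x<h_i)$ if $x>\log q$. In both cases it is at most $(e/q)\exp(x-e^x)\I(x<h_i)$. Integrating over $a_i(\mathcal T_j)$ gives
\[
\E(\Delta_{ij}\mid\eta)\le(e/q)\Pr(y_i=1,t_i\in\mathcal T_j\mid\eta).
\]
Chernoff's bound then gives $\sum_i\min(\Delta_{ij},2R_0)\le CR_0\nu_j$ for all $j$, with probability at least $1-1/N$. By the Cauchy--Schwarz inequality, $|(M-M^\circ)w|^2\le CR_0^2\sum_j\nu_jw_j^2/u_j^2$, which is (c).

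For (d), note that $\delta<q$. So $B$ contains each index independently with probability $1-e^{-\delta}\le\delta$. Join $i\ne i'$ by an edge if $|P_{ii'}|>e\sqrt\delta$, and let $O$ consist of the remaining off-diagonal entries of $P$. The rows of $P$ have norm at most $1$. Hence the graph has maximal degree $D\le(e^2\delta)^{-1}$, the large entries have absolute row sums at most $\delta^{-1/2}$, and $\|O\|\le2+\delta^{-1/2}$. By (R4) and Markov's inequality, $\|O_{BB}\|\le C\sqrt\delta\log N$ with probability at least $1-N^{-2}$.

A vertex lies in at most $(eD)^{k-1}$ connected sets of size $k$. So $B$ contains such a set with probability at most $Ne^{-(k-1)}$. With probability at least $1-1/N$, all components of $B$ therefore have size at most $2\log N+2$. For $B'\subseteq B$, the matrix $P_{B'B'}-O_{B'B'}$ is block diagonal over the components $T$ of $B'$. Thus $\|P_{B'B'}\|\le\max_T\|P_{TT}\|+2\|O_{BB}\|$, which proves (d).

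\emph{Step 2: passing to the posterior.} Given the data, $\eta$ has law $\pi$. If $n_*\ge\log N$, apply Lemma~\ref{l:gamma}(b) with $k=2$ and with $k=\lfloor n_j/2\rfloor$. It shows that, with $\pi$-probability at least $1-2/N$,
\begin{enumerate}
\item[(e)] $C^{-1}\le u_j^2\,\E_\pi u_j^{-2}\le C$ for all $j$.
\end{enumerate}
Let $\mathcal G$ be the event that (C2) and (a)--(e) hold. The probability that (C2) holds and $\mathcal G$ fails is at most $C/N$. The probability that $\mathcal G$ holds while $\pi(\mathcal G)<1/R$ is at most $1/R$. It remains to prove $\kappa\le R^{30}$ for every data set with $\pi(\mathcal G)\ge1/R$.

Fix such data. By (a), the log-concave density of $\psi_i$ has supremum at least $1/(2R^2)$. The standard deviation of a log-concave density is at most the reciprocal of its supremum. Also, (a) and \eqref{lap} give $e^{-R}/R\le2^{-\bl_i}$. Hence
\begin{equation}\label{marg}
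\Var\psi_i\le4R^4,\qquad\bl_i\le3R\qquad\text{for all }i.
\end{equation}
On $\mathcal G$, (b) and (e) show that $C^{-1}\bar A\preceq A^\circ\preceq C\bar A$, where $\bar A=\bar H-\sum_i\bl_im_im_i^\top$.

\emph{Step 3: a weak direction must be localized.} Suppose $\kappa>R^{30}$. Then some $w$ has $|Mw|=1$ and $w^\top\bar Hw\le\delta^{3/2}$. By Markov's inequality, we can choose $\eta\in\mathcal G$ with $\sum_i\lambda_i(m_i^\top w)^2\le2R\delta^{3/2}$. For this $\eta$, put $B'=\{i:\lambda_i<\delta,\ \bl_i<\delta\}$. Then, using (c),
\[
|M_{B'^c}w|^2\le3R\sqrt\delta,\qquad w^\top A^\circ w\le C\delta^{3/2},\qquad|(M-M^\circ)w|^2\le C\sqrt\delta .
\]
So $B'$ is nonempty, and \eqref{defect} gives $1-\|P_{B'B'}\|\le CR\sqrt\delta$. By (d) and \eqref{defect}, there are $T\subseteq B'$ with $|T|\le R$ and a vector $w'$ such that
\[
|M^\circ w'|^2+w'^\top A^\circ w'=1,\qquad|M^\circ_{T^c}w'|^2+w'^\top A^\circ w'\le CR\sqrt\delta .
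\]
By (c), $1/2\le|M_Tw'|\le2$ and $|M_{T^c}w'|^2\le CR^3\sqrt\delta$. Since $\bl_i<\delta$ on $T$, \eqref{marg} gives $w'^\top\bar Hw'\le CR^4\sqrt\delta$. The inequality $\bar H^{-1}\preceq\Sigma$ and \eqref{marg} now yield
\[
\frac14\le\sum_{i\in T}(m_i^\top w')^2\le(w'^\top\bar Hw')\sum_{i\in T}\Var\psi_i\le CR^9\sqrt\delta=\frac CR .
\]
This is a contradiction when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We may assume that $N$ is large. Draw the data, then $\alpha$ from the posterior, and then the latent variables. Given the data, $e^\alpha\sum_iT_i$ has the $\mathrm{Gamma}(N,1)$ law, and the proportions $T_i/\sum_kT_k$ are uniform on the simplex. So the variables $e^{\psi_i}$ are independent standard exponentials, and the pairs $(\psi_i,z_i)$ are independent copies of one pair $(\psi,z)$. Given $z$, the variable $\psi$ has a density $p_z$ on $I_z$ with $(\log p_z)''=-\omega_z$.

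Let $f$ be $\sqrt N\{\alpha+\log(N^{-1}\sum_iT_i)\}$ clipped to $[-1,1]$. Its posterior variance does not depend on the data, and it is bounded below by the central limit theorem. By \eqref{trel}, it suffices to bound $\E\Var(f\mid\mathcal F)$, where $\mathcal F$ is generated by the data and all the $z_i$. Put
\[
x_1=\log\log N,\qquad B=\frac{\log N}{5x_1^2},\qquad h=N^{-3/4}.
\]

\emph{Case 1: $\Pr(\omega_z>B)\ge1/2$.} With probability at least $1-e^{-N/8}$ we have $\sum_i\omega_{z_i}\ge NB/4$. By (R2), $\E\Var(f\mid\mathcal F)\le4/B+e^{-N/8}$, as required.

\emph{Case 2: $\Pr(\omega_z\le B)>1/2$.} We have $\Pr(|\psi|>4)<0.02$ and $\Pr(\psi>x_1)=1/N$. By Markov's inequality, with probability at least $1/4$,
\begin{equation}\label{good}
\omega_z\le B,\qquad\int_{-4}^4p_z\ge\frac12,\qquad\int_{x_1}^\infty p_z\le\frac{10}N .
\end{equation}
We claim that each such $p_z$ puts mass at least $hN^{-1/8}$ within distance $h$ of the endpoints of $I_z$. Suppose not. Then some $x_0\in[-4,4]$, at distance more than $h$ from both endpoints, has $p_z(x_0)\ge1/32$.

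If $(\log p_z)'(x_0)<-B$, then $p_z(x_0-r)\ge e^{Br/2}/32$ for all $r\in[0,1]$ with $x_0-r\in I_z$. Either the left endpoint is within distance $1$ of $x_0$ and has mass at least $h/32$ near it, or the total mass exceeds $1$. Both are impossible. So $(\log p_z)'(x_0)\ge-B$, and on $I_z\cap[x_0,x_1+1]$
\[
p_z\ge\tfrac1{32}\exp\{-B(x_1+5)-B(x_1+5)^2/2\}\ge N^{-1/8}.
\]
If the right endpoint is at most $x_1+1$, this contradicts our supposition. Otherwise it contradicts \eqref{good}. The claim follows.

For one of the two sides, say the right, $\psi$ is therefore within $h$ of that endpoint of $I_z$ with probability at least $hN^{-1/8}/8$. Let $\alpha^+$ be the right endpoint of $\bigcap_i(I_{z_i}-\log T_i)$, which is $\mathcal F$-measurable. By independence, $\Pr(\alpha^+-\alpha>h)\le\exp(-N^{1/8}/8)$. Hence
\[
\E\Var(f\mid\mathcal F)\le\E\{f(\alpha)-f(\alpha^+)\}^2\le Nh^2+4\exp(-N^{1/8}/8)\le CN^{-1/2},
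\]
which is smaller than the required bound.
\end{proof}

\end{document}
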